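\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title[Efficiency in the zone of moderate deviation probabilities]{Moment Conditions and the Least Efficiency of Likelihood Inference in the Zone of Moderate Deviation Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider identifiable regular i.i.d.\ experiments with a bounded scalar parameter. Uniformly near the true value, the Hellinger expansion at distance $u$ has squared remainder $O(u^2\omega(u))$, and the large values of the likelihood ratio have a bounded moment of order $\gamma(u)$. The functions $\gamma$, $\omega$ and $\omega(u)/u^2$ are monotone. Put
\[
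q=1+\liminf_{u\to0}\,(\gamma(u)-1)\frac{\log\omega(u)}{\log(u^2\omega(u))}.
\]
We prove that the least moderate deviation efficiency over this class is $q/4$ for $q\le2$ and $1-1/q$ for $q\ge2$. This holds for the maximum likelihood estimator, for Bayesian estimators with losses of polynomial type, and for the posterior measure. Hence the Gaussian rate holds throughout the class if and only if $\gamma(u)\log\omega(u)/\log u\to\infty$. The two regimes recently treated by Ermakov are the extreme cases of this criterion, and the growth rates assumed in them cannot be lowered.
\end{abstract}

\subjclass[2020]{62F12, 60F10, 62F15}
\keywords{moderate deviation probabilities, maximum likelihood estimator, Bayes estimator, Bahadur efficiency, Hellinger distance}

\maketitle

\tableofcontents

\section{Introduction}

A confidence interval with a small error probability relies on the far tail of an estimator, which asymptotic normality does not describe. One would like the Gaussian formula
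\begin{equation}\label{gauss}
\log P_{\theta_0}\bigl(I^{1/2}(\theta_0)|\hat\theta_n-\theta_0|>u_n\bigr)\sim-nu_n^2/2
\end{equation}
to hold whenever $u_n\to0$ and $nu_n^2\to\infty$. How much integrability of the likelihood ratio does this require, and what replaces \eqref{gauss} when less is available?

For maximum likelihood estimators, \eqref{gauss} and its version for small fixed deviations were first proved under exponential moment conditions on derivatives of the log-likelihood or similarly strong assumptions \cite{arcones,bahadur,gao,ir}. Exponential inequalities are known in much greater generality \cite{gs,ik,ws}, but in general they do not identify the constant in the exponent.

Ermakov \cite{ermakov2026} recently obtained the Gaussian rate for maximum likelihood estimators, Bayesian estimators and the posterior measure from the Hellinger expansion. He assumes that the large values of the likelihood ratio have a bounded moment of order $\gamma_n$, and he treats two regimes. Under his condition $B2$, $\gamma_n>c|\log u_n|$, and the remainder of the Hellinger expansion may decrease at any rate. Under $B1$ and $C0$--$C2$, $\gamma_n$ may tend to infinity at any rate, and the remainder obeys a power bound.

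We find the exact trade-off between the order of the moment and the size of the remainder. It is expressed by one index $q\in[1,\infty]$, defined in \eqref{q}. For a scalar parameter, under the locally uniform assumptions of Section~2, we prove the following.
\begin{itemize}
\item For all three procedures the exponent is at least $\beta(q)$ times the Gaussian one, where $\beta(q)=q/4$ for $q\le2$ and $\beta(q)=1-1/q$ for $q\ge2$.
\item Each class with $q<\infty$ contains an experiment in which the factor $\beta(q)$ is attained.
\item Thus \eqref{gauss} holds throughout a class exactly when $q=\infty$. This gives new sufficient conditions between the two regimes of \cite{ermakov2026}. It also shows that $\gamma_n\to\infty$ in $B1$ cannot be replaced by any fixed order, and that $|\log u_n|$ in $B2$ cannot be replaced by a smaller order.
\item In a narrow initial zone, of optimal order, no moment condition is needed.
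\end{itemize}
For the posterior measure and the posterior mean, the constant $1-1/q$ is exact in every dimension when $q\ge2$. Necessity always refers to a class of experiments, not to an individual experiment.

The Hellinger expansion and the truncated score are used here as in \cite{ermakov2003,ermakov2026}. The endpoint $\beta(1)=1/4$ corresponds to Chernoff's exponent \cite{chernoff} for two close hypotheses; our subject is the passage from this value to $1$. Combining the Hellinger distance with a moment of the likelihood ratio is a familiar way to bound stronger divergences \cite{ws}, and its limitations are studied in \cite{kaji}. The new difficulty for finite $q$ is that the remainder of the quadratic approximation is not exponentially negligible. We bound its deviations jointly with those of the score.

Section~2 contains the assumptions and Section~3 the results. The proofs occupy Sections~4--6.

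Positive constants, which may change from line to line, are written $c$ and $C$. The indicator and the complement of a set $A$ are $1(A)$ and $\overline A$, and $\E[Y;A]=\E[Y1(A)]$.

\section{Problem Statement. Main Assumptions}

The observations $X_1,\dots,X_n$ are independent and have a positive density $f(x,\theta)$ with respect to a $\sigma$-finite measure $\nu$ on a space $S$. Except in Theorem~\ref{thm:multi}, $\theta$ ranges over a bounded open interval $\Theta$. The true value is $\theta_0$. Put
\[
g(x,\theta,\theta')=\bigl(f(x,\theta')/f(x,\theta)\bigr)^{1/2}-1 .
\]
We assume that at every $\theta$ there is a score $\varphi_\theta\in L_2(P_\theta)$ such that
\begin{equation}\label{dqm}
\E_\theta\bigl(g(X_1,\theta,\theta+\tau)-\tfrac12\tau\varphi_\theta(X_1)\bigr)^2=o(\tau^2),\qquad\tau\to0.
\end{equation}
Then $\E_\theta\varphi_\theta=0$. We write $I(\theta)=\E_\theta\varphi_\theta^2$ and assume $I=I(\theta_0)>0$. We also assume that $\varphi_\theta(x)$ is jointly measurable, and that $\log f(x,\cdot)$ is locally absolutely continuous with derivative $\varphi_\theta(x)$.

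\textbf{A0.} For every $\delta>0$ we have $\inf_{|\theta-\theta_0|\ge\delta}\E_{\theta_0}g^2(X_1,\theta_0,\theta)>0$. Moreover, $\E_\theta g^2(X_1,\theta,\theta')\le C|\theta-\theta'|^2$ for all $\theta,\theta'\in\Theta$.

In particular, $I(\theta)$ is bounded.

The other two conditions involve functions $\omega$ and $\gamma$ defined for small $u>0$. Throughout the paper,
\begin{equation}\label{adm}
\begin{gathered}
\gamma>1\text{ is nonincreasing},\qquad\omega\text{ is nondecreasing},\qquad\omega(0+)=0,\\
\omega(u)/u^2\text{ is nonincreasing},\qquad\omega(u)\ge u^2 .
\end{gathered}
\end{equation}
The second line is natural: $\omega^{1/2}$ plays the role of a modulus of continuity, and the left side of \eqref{dqm} is at least $(\E_\theta g)^2=(\E_\theta g^2)^2/4$.

\textbf{C($\omega$).} For all $\theta$ in a neighborhood of $\theta_0$ and all small $\tau\neq0$, the left side of \eqref{dqm} is at most $C\tau^2\omega(|\tau|)$.

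\textbf{B($\gamma$).} There is $\varepsilon>0$ such that, for all $\theta$ in a neighborhood of $\theta_0$ and all small $\tau\ne0$,
\[
\E_\theta\Bigl[\Bigl(\frac{f(X_1,\theta+\tau)}{f(X_1,\theta)}\Bigr)^{\gamma(|\tau|)};\ \Bigl|\log\frac{f(X_1,\theta+\tau)}{f(X_1,\theta)}\Bigr|>\varepsilon\Bigr]\le C .
\]

Condition $B(\gamma)$ is the moment condition of \cite{ermakov2026}, imposed at all small scales and on a fixed neighborhood. It implies $B1$ if $\gamma(u)\to\infty$, and it implies $B2$ if $\gamma(u)\ge c|\log u|$.

Write $\ell(u)=\log(1/u)$ and $w(u)=\log(1/\omega(u))$. By \eqref{adm},
\begin{equation}\label{wlip}
w(u)\to\infty\ \ (u\to0),\qquad w\le2\ell,\qquad|w(u)-w(u')|\le2|\log(u/u')| .
\end{equation}
Define
\begin{equation}\label{q}
q(u)=1+\frac{(\gamma(u)-1)\,w(u)}{2\ell(u)+w(u)},\qquad q=\liminf_{u\to0}q(u),
\end{equation}
and
\[
\beta(q)=\begin{cases}q/4,&1\le q\le2,\\ 1-1/q,&2\le q\le\infty.\end{cases}
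\]

The procedures are those of \cite{ermakov2026}. The maximum likelihood estimator is $\hat\theta_n$. The prior density is positive, continuous and bounded, and $Q_n$ is the posterior measure. The Bayesian estimator $\tilde\theta_n$ minimizes $\int l(|t-\theta|)\,Q_n(d\theta)$ over $t\in\Theta$. The loss $l$ is increasing, vanishes only at zero, and is of polynomial type: for some $\kappa_1,\kappa_2>0$,
\begin{equation}\label{loss}
c(r-1)^{\kappa_2}\le\frac{l(rx)-l(x)}{l(x)}\le Cr^{\kappa_1},\qquad r>1,\ x>0 .
\end{equation}
Any measurable choice of the estimators is allowed. They are defined arbitrarily when the extremum is not attained.

We always assume $u_n>0$, $u_n\to0$ and $nu_n^2\to\infty$. Fix $p\in(0,1)$. For a nonempty open set $\Omega\subset\R$ put $\Omega_n=\theta_0+u_nI^{-1/2}\Omega$. The symbol $p_n(\Omega)$ stands for any one of the three probabilities
\[
P_{\theta_0}(\hat\theta_n\in\Omega_n),\qquad P_{\theta_0}(\tilde\theta_n\in\Omega_n),\qquad P_{\theta_0}\bigl(Q_n(\Omega_n)>p\bigr).
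\]

\section{Main Results}

\subsection{The guaranteed efficiency}

\begin{theorem}\label{thm:upper}
Assume $A0$, $B(\gamma)$ and $C(\omega)$. Then, for every sequence $u_n$ and every $\Omega$,
\begin{equation}\label{upper}
\limsup_{n\to\infty}(nu_n^2/2)^{-1}\log p_n(\Omega)\le-\beta(q)\inf_{x\in\Omega}x^2 .
\end{equation}
If $q=\infty$, then
\begin{equation}\label{mdp}
\lim_{n\to\infty}(nu_n^2/2)^{-1}\log p_n(\Omega)=-\inf_{x\in\Omega}x^2 .
\end{equation}
\end{theorem}

\subsection{The extremal experiment}

\begin{theorem}\label{thm:lower}
Let $\gamma$ and $\omega$ satisfy \eqref{adm}, and let $q<\infty$. There is an experiment satisfying $A0$, $B(\gamma)$ and $C(\omega)$, with $f(x,\cdot)$ infinitely differentiable for every $x$, such that
\begin{equation}\label{exact}
\lim_{n\to\infty}(nu_n^2/2)^{-1}\log p_n(\Omega)=-\beta(q)\inf_{x\in\Omega}x^2
\end{equation}
for every $\Omega$ and every sequence $u_n$ with
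\begin{equation}\label{seq}
nu_n^2/w(u_n)\to\infty,\qquad q\bigl(u_n/w^5(u_n)\bigr)\to q .
\end{equation}
The experiment does not depend on the prior or on the loss.
\end{theorem}

Sequences satisfying \eqref{seq} always exist, because $u/w^5(u)$ is continuous and tends to zero. If $q(u)$ has a limit, the second requirement is automatic.

The construction uses rare observations which are equally likely under $\theta_0$ and under a nearby value $\theta_0+y$, but are much less likely in between. Suppose that the rest of the sample points to a value beyond the midpoint of this interval. The rare observations then exclude the interior and move the estimator to the far end. The constraint of passing the midpoint is active for $q<2$, which explains the two branches of $\beta$.

The loss of efficiency is due to the procedures. In the same experiment a simple unbiased estimator has the Gaussian rate at $\theta_0$; see Section~5.1.

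The two theorems also show that the least value over the class of the local Bahadur efficiency
\[
\liminf_{u\to0}\liminf_{n\to\infty}\frac{-2}{nu^2}\log P_{\theta_0}\bigl(I^{1/2}|\hat\theta_n-\theta_0|>u\bigr)
\]
is $\beta(q)$, and the same is true for $\tilde\theta_n$. As in \cite[Theorem 4.1]{ermakov2025}, one applies them to sequences $u_n$ that are constant on sufficiently long blocks of indices.

\subsection{Sharpness of conditions $B1$ and $B2$}

Since $w\le2\ell$, we have $q=\infty$ exactly when $\gamma w/\ell\to\infty$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the following criterion.

\begin{corollary}\label{cor}
Let \eqref{adm} hold. Relation \eqref{mdp} holds for all sequences $u_n$, all $\Omega$, and all experiments satisfying $A0$, $B(\gamma)$ and $C(\omega)$ if and only if
\[
\lim_{u\to0}\gamma(u)\frac{\log\omega(u)}{\log u}=\infty .
\]
\end{corollary}

We note four special cases.

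(i) Let $\omega(u)=u^\lambda$ with $0<\lambda\le2$, and let $\gamma$ be constant. Then $q=(2+\gamma\lambda)/(2+\lambda)$. For $\lambda=2$ the least efficiency is
\[
\frac{\gamma+1}{8}\quad(1<\gamma\le3),\qquad\frac{\gamma-1}{\gamma+1}\quad(\gamma\ge3).
\]
For each $\lambda$ the extremal experiment also satisfies conditions $C0$--$C2$ of \cite{ermakov2026}; see Section~5.2. So no fixed order can replace $\gamma_n\to\infty$ in $B1$.

(ii) If $\liminf\gamma/\ell=0$, then a sufficiently slowly growing $w$ gives $q=1$. So the logarithm in $B2$ cannot be lowered.

(iii) If $\liminf w/\ell=0$, then a sufficiently slowly growing $\gamma\to\infty$ gives $q=1$. So the power bound on $\omega$ cannot be relaxed if $\gamma$ is allowed to grow arbitrarily slowly.

(iv) If $\omega(u)=\exp\{-|\log u|^\alpha\}$ with $0<\alpha<1$, the exact condition is $\gamma(u)/|\log u|^{1-\alpha}\to\infty$. This case lies between the two regimes of \cite{ermakov2026}.

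\subsection{The initial zone and the multidimensional case}

The first requirement in \eqref{seq} has the right order.

\begin{theorem}\label{thm:zone}
Assume $A0$ and $C(\omega)$. If $nu_n^2=o(w(u_n))$, then \eqref{mdp} holds.
\end{theorem}

In the last theorem $\Theta$ is a bounded open subset of $\R^d$, $I$ is a positive definite matrix, and the conditions are read with vectors $\tau$ and $\varphi_\theta$. Absolute continuity in $\theta$ is replaced by joint measurability of $f$. Let $\bar\theta_n$ be the posterior mean. For $r>0$, let $p_n(r)$ be either of the probabilities
\[
P_{\theta_0}\bigl(|I^{1/2}(\bar\theta_n-\theta_0)|>ru_n\bigr),\qquad
P_{\theta_0}\bigl(Q_n\{\theta:|I^{1/2}(\theta-\theta_0)|>ru_n\}>p\bigr).
\]

\begin{theorem}\label{thm:multi}
Let $d\ge1$, and assume $A0$, $B(\gamma)$ and $C(\omega)$. Then
\[
\limsup_{n\to\infty}(nu_n^2/2)^{-1}\log p_n(r)\le-(1-1/q)r^2 .
\]
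If $q<\infty$, there are an experiment in this class and a sequence $u_n$ for which, under the uniform prior, the corresponding lower limit is at least $-\beta(q)r^2$.
\end{theorem}

The two bounds coincide for $q\ge2$. We do not determine the constant when $d>1$ and $q<2$.

\section{Proof of Theorem \ref{thm:upper}}

Section~4.1 gives the moment estimates. Section~4.2 reduces all three procedures to the set of near-maximizers of the likelihood. Section~4.3 bounds this set.

Write $a=nu_n^2$, $P=P_{\theta_0}$ and $\E=\E_{\theta_0}$. We usually omit the index $n$. Put
\[
\theta_t=\theta_0+u_nI^{-1/2}t,\qquad f_t=f(\cdot,\theta_t),\qquad g_t=(f_t/f_0)^{1/2}-1,\qquad\xi_t=u_nI^{-1/2}\varphi_{\theta_t},
\]
where $t$ ranges over $T_n=\{t:\theta_t\in\Theta\}$. Let $\xi^*=\xi_01(|\xi_0|\le1)$, and define
\[
Z(t)=e^{aL(t)}=\prod_{i=1}^n\frac{f_t(X_i)}{f_0(X_i)},\qquad
\psi=\frac1a\sum_{i=1}^n\xi^*(X_i),\qquad R(t)=L(t)-t\psi+\frac{t^2}2 .
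\]
Thus $R(0)=0$ and $aL'(t)=\sum_i\xi_t(X_i)$. In this section $\sigma$ is a fixed number with $\sigma=1$ or $1<\sigma<q$.

\subsection{Moment estimates}

Put $\Lambda=\max(25,e^\varepsilon)$.

\begin{lemma}\label{lem:tail}
Let $\theta,\theta'$ be close to $\theta_0$, let $|\theta-\theta'|\le u$, and put $G=\{x:f(x,\theta')>\Lambda f(x,\theta)\}$. Then, uniformly as $u\to0$,
\begin{gather}
\E_\theta\bigl[u^2\varphi_\theta^2;\ u|\varphi_\theta|>4\bigr]\le Cu^2\omega(u),\label{scoretail}\\
\E_{\theta'}\Bigl[(1+u|\varphi_{\theta'}|)\Bigl(\frac{f(X_1,\theta')}{f(X_1,\theta)}\Bigr)^{\sigma-1};\ G\Bigr]=o(u^2).\label{interp}
\end{gather}
Inequality \eqref{scoretail} uses only $C(\omega)$.
\end{lemma}

\begin{proof}
Since $g\ge-1$, on the set $\{\pm u\varphi_\theta>4\}$ we have
\[
g(x,\theta,\theta\mp u)\pm u\varphi_\theta/2\ge u|\varphi_\theta|/4 .
\]
Hence $C(\omega)$ gives \eqref{scoretail}.

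Let $g=g(x,\theta,\theta')$ and $r=g-(\theta'-\theta)\varphi_\theta/2$. On $G$ we have $g>4$, and so $g\le2|r|+u|\varphi_\theta|1(u|\varphi_\theta|>4)$. Therefore
\[
P_{\theta'}(G)=\E_\theta[(1+g)^2;G]\le Cu^2\omega(u).
\]
Together with \eqref{scoretail} at $\theta'$, this yields
\begin{equation}\label{G2}
\E_{\theta'}\bigl[(1+u|\varphi_{\theta'}|)^2;G\bigr]\le Cu^2\omega(u),
\end{equation}
which proves \eqref{interp} for $\sigma=1$.

Let $1<\sigma<q$, and put $\kappa=(\sigma-1)/(\gamma(u)-1)$. By \eqref{q} and \eqref{wlip}, there is $c>0$ such that, for small $u$,
\[
\kappa\le(1-c)\frac{w}{2\ell+w}\le\frac12 .
\]
By $B(\gamma)$ and the monotonicity of $\gamma$,
\[
\E_{\theta'}\bigl[(f(X_1,\theta')/f(X_1,\theta))^{\gamma(u)-1};G\bigr]\le C .
\]
Apply H\"older's inequality with exponents $1/(1-\kappa)\le2$ and $1/\kappa$, and use \eqref{G2}. The left side of \eqref{interp} is at most
\[
C(u^2\omega(u))^{1-\kappa}=Cu^2e^{-w+\kappa(2\ell+w)}\le Cu^2e^{-cw}.\qedhere
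\]
\end{proof}

\begin{lemma}\label{lem:mgf}
Fix $K\ge1$, and put $U=\exp\{a(v\psi+\sigma R(t)-(\sigma-1)R(s))\}$. Uniformly in $|s|,|t|,|v|\le K$,
\begin{equation}\label{mgf}
\E U=\exp\{av^2/2+o(a)\},\qquad\E\bigl[|L'(t)|U\bigr]\le C\,\E U .
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=v-\sigma t+(\sigma-1)s$ and $F=f_t^\sigma f_s^{1-\sigma}e^{\lambda\xi^*}$. Then
\begin{equation}\label{prod}
\E U=\exp\bigl\{a(\sigma t^2-(\sigma-1)s^2)/2\bigr\}\Bigl(\int F\,d\nu\Bigr)^n .
\end{equation}
Let $G=\{f_t>\Lambda f_s\}$. Lemma~\ref{lem:tail} with $u=2Ku_nI^{-1/2}$ shows that
\begin{equation}\label{FG}
F\le Cf_t\ \text{ on }\overline G,\qquad\int_G(1+|\xi_t|)(F+f_t)\,d\nu=o(u_n^2).
\end{equation}

By \eqref{dqm}, $\E(g_t-t\xi_0/2)^2=o(u_n^2)$ uniformly in $|t|\le K$. Also $\E\xi_0^2=u_n^2$, $\E(\xi^*-\xi_0)^2=o(u_n^2)$ and $\E\xi^*=o(u_n^2)$. Put $J=g_t^2+g_s^2+\xi_0^2$. In $L_1(P)$, the function $J/u_n^2$ is within $o(1)$ of a bounded multiple of $\varphi_{\theta_0}^2$. Hence $\E[J;J>\delta]=o(u_n^2)$ for each $\delta>0$. So for some $\delta_n\to0$ the set $B=\{J>\delta_n\}$ satisfies
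\begin{equation}\label{lind}
\E[1+J;B]=o(u_n^2),
\end{equation}
uniformly in $s,t$. By \eqref{FG} and \eqref{lind}, $\int_B(F+f_t)\,d\nu=o(u_n^2)$.

On $\overline B$, Taylor's formula gives
\begin{equation}\label{taylor}
F/f_0=1+Y+\tfrac12Y^2-\sigma g_t^2+(\sigma-1)g_s^2+O(\delta_n^{1/2}J),
\end{equation}
where $Y=2\sigma g_t-2(\sigma-1)g_s+\lambda\xi^*$. By \eqref{lind}, the polynomial on the right has $P$-integral $o(u_n^2)$ over $B$. Moreover,
\[
-2\E g_t=\E g_t^2=u_n^2t^2/4+o(u_n^2),\qquad\E(Y-v\xi_0)^2=o(u_n^2).
\]
Therefore
\[
\int F\,d\nu=1+\tfrac12u_n^2\bigl(v^2-\sigma t^2+(\sigma-1)s^2\bigr)+o(u_n^2).
\]
With \eqref{prod}, this proves the first relation in \eqref{mgf}.

For the second relation, let $\tilde\E$ denote expectation when the $X_i$ are independent with density $F/\int F\,d\nu$. We must show that $\tilde\E|\sum_i\xi_t(X_i)|\le Ca$. Write $\xi'=\xi_t1(\overline G)$ and $\xi''=\xi_t1(G)$. By \eqref{FG}, the boundedness of $I(\theta)$ and the identity $\int\xi_tf_t\,d\nu=0$,
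\[
\tilde\E|\xi''|=o(u_n^2),\qquad\tilde\E(\xi')^2\le Cu_n^2,\qquad\int\xi'f_t\,d\nu=o(u_n^2).
\]
The ratio $F/f_t$ is bounded on $\overline G$, and on $\overline B\cap\overline G$ it equals $1+O(J^{1/2})$. Hence $\int_{\overline G}(F/f_t-1)^2f_t\,d\nu\le Cu_n^2$. By the Cauchy--Schwarz inequality, $\int|\xi'||F-f_t|\,d\nu\le Cu_n^2$. Thus $|\tilde\E\xi'|\le Cu_n^2$, and
\[
\tilde\E\Bigl|\sum_i\xi_t(X_i)\Bigr|\le n\tilde\E|\xi''|+n|\tilde\E\xi'|+\bigl(n\tilde\E(\xi')^2\bigr)^{1/2}\le Ca.\qedhere
\]
\end{proof}

Take $\sigma=1$ and $s=t=0$ in \eqref{mgf}. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz}, $\psi$ satisfies the large deviation principle with speed $a$ and rate function $x^2/2$.

\subsection{Localization of the estimators}

The next estimate is of a standard type \cite{borovkov,ik}. We include its short proof.

\begin{lemma}\label{lem:far}
There is $c_0>0$ such that, for every integer $K\ge1$ and all large $n$, the event
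\begin{equation}\label{far}
L(t)\le-c_0t^2\quad\text{for all }t\in T_n\text{ with }|t|\ge K
\end{equation}
has probability at least $1-Ce^{-c_0aK^2}$.
\end{lemma}

\begin{proof}
By \eqref{dqm}, $A0$ and the boundedness of $\Theta$, we have $\E g_t^2\ge4c\,u_n^2t^2$ on $T_n$ for some $c>0$. Thus $\E Z^{1/2}(t)\le e^{-2cat^2}$. Also $\E Z(t)=1$ and $\E[Z(t)(aL'(t))^2]\le Ca$. The Cauchy--Schwarz inequality gives
\[
\E Z^{3/4}(t)\le e^{-cat^2},\qquad\E|(Z^{3/4})'(t)|\le Ca^{1/2}e^{-cat^2}.
\]
Integrating the derivative, we get $\E\sup_{|t|\ge j}Z^{3/4}(t)\le Ce^{-caj^2}$ for $j\ge1$. Now apply Markov's inequality at the level $e^{-caj^2/2}$, and sum over the integers $j\ge K$.
\end{proof}

For fixed $K$ put
\[
M=\frac1a\log\int_{-K}^KZ(t)\,dt,\qquad N_\delta=\{t\in[-K,K]:L(t)>M-\delta\}.
\]

\begin{lemma}\label{lem:loc}
Fix $K$, numbers $\delta,\eta\in(0,1)$, and an interval $[y_1,y_2]\subset[-K,K]$. The following holds for all large $n$. Suppose that the sample satisfies \eqref{far}, that $M-\delta\ge-c_0K^2$, and that $N_\delta\subset[y_1,y_2]$. Then $Q_n([\theta_{y_1},\theta_{y_2}])\ge1-\eta$, the extrema defining $\hat\theta_n$ and $\tilde\theta_n$ are attained, and both estimators lie in $[\theta_{y_1-\eta},\theta_{y_2+\eta}]$.
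\end{lemma}

\begin{proof}
The maximum of $L$ on $[-K,K]$ is at least $M-a^{-1}\log(2K)$, while $L\le M-\delta$ outside $[y_1,y_2]$. This proves the claim about $\hat\theta_n$.

Let $Q$ be the posterior law of $t$. The prior density is bounded above on $\Theta$ and bounded below near $\theta_0$. Hence
\begin{equation}\label{out}
\int_{T_n\setminus[y_1,y_2]}(1+|t|)^{\kappa_1}\,Q(dt)\le Ce^{-\delta a},
\end{equation}
which proves the claim about $Q_n$.

Put $\bar l(r)=l(ru_nI^{-1/2})/l(u_nI^{-1/2})$. By \eqref{loss}, $\bar l(r)\le C(1+r)^{\kappa_1}$ and $\bar l(\eta/2)\ge c$. For $0\le r\le2K$, \eqref{loss} also gives
\[
\bar l(r+\eta)-\bar l(r)\ge\bar l(r+\eta)-\bar l(r+\eta/2)\ge c,
\]
with $c>0$ independent of $n$. Let $z\ge y_2+\eta$. The difference $\bar l(|z-t|)-\bar l(|y_2-t|)$ is nonnegative for $t<y_1$, at least $c$ on $[y_1,y_2]$, and at least $-C(1+|t|)^{\kappa_1}$ for $t>y_2$. By \eqref{out}, its $Q$-integral is positive. So $z$ has a larger posterior risk than $y_2$. The case $z\le y_1-\eta$ is symmetric. The risk is continuous, so its minimum is attained.
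\end{proof}

\subsection{The set of near-maximizers}

\begin{lemma}\label{lem:main}
Let $h>0$ and $0<\delta<1$. Let $K$ be an integer with $K^2>2h$ and $c_0K^2>\sigma h+2$. There are events $D_n$ with $P(\overline D_n)\le e^{-ha+o(a)}$ on which, for large $n$, \eqref{far} holds, $M-\delta\ge-c_0K^2$, and every $y\in N_\delta$ satisfies
\begin{equation}\label{near}
\tfrac12\beta(\sigma)y^2\le h+2\sigma\delta,\qquad\tfrac12(\sigma-1)(y-\psi)^2\le h+2\sigma\delta .
\end{equation}
\end{lemma}

\begin{proof}
We measure the upward and downward deviations of $R$ by $\rho_+\ge0$ and $\rho_-$, where
\begin{align*}
e^{a\rho_+}&=1+\sigma a\int_{-K}^K\Bigl(\frac K{|t|}\Bigr)^{1-1/a}|R'(t)|\,e^{\sigma aR(t)}\,dt,\\
e^{a\rho_-}&=\int_{-K}^Ke^{-(\sigma-1)aR(s)}\,ds .
\end{align*}
The singular weight serves to control narrow peaks of the likelihood at the true value. Its integral is $2Ka=e^{o(a)}$. Put $H=\psi^2/2+\rho_++\rho_-$.

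If $|\psi|\le K$, then $|R'|\le|L'|+2K$ on $[-K,K]$. Lemma~\ref{lem:mgf} and Fubini's theorem therefore give, uniformly in $|v|\le K$,
\[
\E\bigl[\exp\{a(v\psi-v^2/2+\rho_++\rho_-)\};\ |\psi|\le K\bigr]\le e^{o(a)} .
\]
Here the summand $1$ in $e^{a\rho_+}$ corresponds to $t=0$ in that lemma. For $|\psi|\le K$ we have $\int_{-K}^Ke^{a(v\psi-v^2/2)}dv\ge ca^{-1/2}e^{a\psi^2/2}$. Integration over $v$ thus yields
\begin{equation}\label{H}
\E\bigl[e^{aH};\ |\psi|\le K\bigr]\le e^{o(a)} .
\end{equation}
Let $D_n$ be the event that $|\psi|\le K$, $H\le h$ and \eqref{far} holds. The bound on $P(\overline D_n)$ follows from \eqref{H}, the large deviation principle for $\psi$, and Lemma~\ref{lem:far}.

The rest of the proof is deterministic, and all $o(1)$ terms are uniform on $D_n$. Since $R(0)=0$,
\begin{equation}\label{var}
|e^{\sigma aR(t)}-1|\le(|t|/K)^{1-1/a}(e^{a\rho_+}-1),\qquad|t|\le K .
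\end{equation}
In particular,
\begin{equation}\label{one}
\sigma R(t)\le\rho_+,\qquad|t|\le K .
\end{equation}
It follows that $\rho_-\ge-(1-1/\sigma)\rho_+$, and so $\rho_+\le\sigma(\rho_++\rho_-)\le\sigma h$.

We need two lower bounds for $M$. For $|t|\le a^{-1}(2e^{a\rho_+})^{-a/(a-1)}$, inequality \eqref{var} gives $e^{\sigma aR(t)}\ge1/2$, and hence $Z(t)\ge c$. Since $\rho_+$ is bounded, integration over these $t$ gives
\begin{equation}\label{two}
M\ge-\rho_+-o(1).
\end{equation}
By the choice of $K$, this proves $M-\delta\ge-c_0K^2$.

Next, let $\mathcal J\subset[-K,K]$ be an interval of length $1/a$ containing $\psi$. On $\mathcal J$ we have $L=R+\psi^2/2+o(1)$. H\"older's inequality gives
\[
a^{-\sigma}\le\Bigl(\int_{\mathcal J}e^{aR(t)}dt\Bigr)^{\sigma-1}\int_{\mathcal J}e^{-(\sigma-1)aR(t)}dt .
\]
Therefore, with $\Delta_0=\psi^2/2$,
\begin{equation}\label{three}
\rho_-\ge(\sigma-1)(\Delta_0-M)-o(1).
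\end{equation}

Now let $y\in N_\delta$ and $\Delta_1=(y-\psi)^2/2$. Since $L(y)=R(y)+\Delta_0-\Delta_1$, inequality \eqref{one} gives
\begin{equation}\label{four}
\rho_+\ge\sigma(M-\Delta_0+\Delta_1-\delta).
\end{equation}
Use $\rho_+\ge(1-1/\sigma)\rho_+$ together with \eqref{four} and \eqref{three}. The terms containing $M$ cancel, and
\begin{equation}\label{branch1}
H\ge\Delta_0+(\sigma-1)\Delta_1-\sigma\delta-o(1).
\end{equation}
This gives the second inequality in \eqref{near}. It also gives the first one for $\sigma\ge2$, because $\Delta_0+(\sigma-1)\Delta_1\ge(1-1/\sigma)y^2/2$.

For $1\le\sigma\le2$, use instead $\rho_+\ge\frac12\rho_++(1-\frac\sigma2)\rho_+$. Bound the first term by \eqref{four} and the second by \eqref{two}, and add \eqref{three}. Again $M$ cancels, and
\[
H\ge\frac\sigma2(\Delta_0+\Delta_1)-\sigma\delta-o(1)\ge\frac{\sigma y^2}8-\sigma\delta-o(1).\qedhere
\]
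\end{proof}

We can now prove \eqref{upper}. Let $r=\inf_{x\in\Omega}|x|$; we may assume $r>0$. Take $0<r'<r$, a small $\delta$, and $h=\beta(\sigma)r'^2/2-2\sigma\delta$. Take $K$ large. On $D_n$ we have $N_\delta\subset[-r',r']$. By Lemma~\ref{lem:loc} with $\eta<\min(p,r-r')$, none of the three events defining $p_n(\Omega)$ occurs on $D_n$. Hence $p_n(\Omega)\le e^{-ha+o(a)}$. Let $\delta\to0$, $r'\to r$ and $\sigma\to q$.

Let $q=\infty$ and $z\in\Omega$. Take $\eta<1-p$ with $[z-3\eta,z+3\eta]\subset\Omega$, and put $h=z^2/2+1$. Choose $\sigma$ with $(\sigma-1)\eta^2/2>h+1$, put $\delta=1/(2\sigma)$, and take $K$ large. On $D_n\cap\{|\psi-z|<\eta\}$, \eqref{near} gives $N_\delta\subset[z-2\eta,z+2\eta]$. By Lemma~\ref{lem:loc},
\[
p_n(\Omega)\ge P(|\psi-z|<\eta)-P(\overline D_n)\ge e^{-az^2/2-o(a)} .
\]
Together with \eqref{upper}, this proves \eqref{mdp}.\qed

\section{Proof of Theorem \ref{thm:lower}}

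\subsection{Construction}

Let $\Theta=(-1/2,1/2)$ and $\theta_0=0$. Fix a small $u_*>0$. For $0<u<u_*$, with $w=w(u)$ and $\ell=\ell(u)$, put
\[
v(u)=\frac u{w^4},\qquad m(u)=\frac{u^2\omega(u)}{w^{18}},\qquad
A(u)=\min\Bigl\{w^2,\ \frac{2\ell+w-2\log\ell}{\gamma(v(u))-1}\Bigr\}.
\]
Let $\chi$ be a nondecreasing infinitely differentiable function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<|y|<u_*$ write $u=|y|$, and define
\[
V_y(\theta)=A(u)\,\chi(w\theta/y)\,\chi\bigl(w(1-\theta/y)\bigr).
\]
This function vanishes unless $0<\theta/y<1$. It equals $A(u)$ when $1/w\le\theta/y\le1-1/w$. If $u_*$ is small, then
\begin{equation}\label{Vder}
|V_y'|\le1/v(u),\qquad|V_y''|\le1/v^2(u).
\end{equation}

The sample space consists of two \emph{signs} $\pm1$ and of \emph{marks} $(y,j)$, where $0<|y|<u_*$ and $j=1,2$. The measure $\nu$ gives unit mass to each sign and equals $dy/|y|$ for each $j$. Put
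\begin{gather*}
f((y,1),\theta)=m(u)e^{-V_y(\theta)},\qquad f((y,2),\theta)=m(u)\bigl(2-e^{-V_y(\theta)}\bigr),\\
f(\pm1,\theta)=\frac{b\pm b^{1/2}\theta}2,\qquad b=1-4\int_0^{u_*}m(u)\frac{du}u .
\end{gather*}
We take $u_*$ so small that $b\ge1/2$. These are positive probability densities, infinitely differentiable in $\theta$.

Let $\Sigma_n$ be the sum of the observed signs. The estimator $\Sigma_n/(nb^{1/2})$ is unbiased. It is a mean of bounded variables of variance $1$ under $P_0$. We show below that $I(0)=1$, so this estimator has the Gaussian rate \eqref{gauss}.

\subsection{Verification of the conditions}

Let $x=(y,j)$ be a mark. By \eqref{Vder},
\begin{equation}\label{second}
\bigl|\partial_\theta^2f^{1/2}(x,\theta)\bigr|^2\le Cm(u)v^{-4}(u)=C\omega(u)u^{-2}w^{-2}.
\end{equation}
The first derivative vanishes at $\theta=0$ and for $|\theta|\ge u$. Hence
\begin{equation}\label{first}
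\bigl|\partial_\theta f^{1/2}(x,\theta)\bigr|^2\le C\omega(u)(\theta/u)^21(|\theta|<u).
\end{equation}
The integral of $(\theta/u)^21(|\theta|<u)$ with respect to $du/u$ is at most $1/2$. So $I(\theta)$ is bounded. At $\theta=0$ only the signs contribute, and $I(0)=1$. Bounded information gives the second part of $A0$, and the signs give the first part.

\emph{Condition $C(\omega)$.} We bound the $\nu$-integral of
\[
\bigl(f^{1/2}(x,\theta+\tau)-f^{1/2}(x,\theta)-\tau\partial_\theta f^{1/2}(x,\theta)\bigr)^2 .
\]
The signs contribute at most $C\tau^4\le C\tau^2\omega(|\tau|)$. The marks with $u\le|\tau|$ contribute at most $C\tau^2\omega(|\tau|)$, by \eqref{first} and the bound $f\le2u^2\omega(u)$. By \eqref{second}, the remaining marks contribute at most
\[
C\tau^4\int_{|\tau|}^{u_*}\frac{\omega(u)}{u^2w^2(u)}\,\frac{du}u .
\]
Use $\ell$ as the variable, and put $\bar w=2\ell-w=\log(\omega(u)/u^2)$. Both $w$ and $\bar w$ are nondecreasing Lipschitz functions of $\ell$, and $2\,d\ell=dw+d\bar w$. Since $w\ge1$, the last integral is at most
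\[
\frac12\int e^{\bar w}\,d\bar w+\frac{\omega(|\tau|)}{2\tau^2}\int\frac{dw}{w^2}\le\frac{\omega(|\tau|)}{\tau^2}.
\]
This proves $C(\omega)$, and hence \eqref{dqm}, uniformly on $\Theta$.

\emph{Condition $B(\gamma)$.} Take $\varepsilon=1$. For small $\tau$ the signs do not contribute. For a mark,
\begin{equation}\label{llr}
\Bigl|\log\frac{f(x,\theta+\tau)}{f(x,\theta)}\Bigr|\le|V_y(\theta+\tau)-V_y(\theta)|\le\min\Bigl\{A(u),\frac{|\tau|}{v(u)}\Bigr\}.
\end{equation}
Thus a mark contributes only if $|\tau|>v(u)$. In that case $\gamma(|\tau|)\le\gamma(v(u))$, and
\[
f(x,\theta+\tau)\Bigl(\frac{f(x,\theta+\tau)}{f(x,\theta)}\Bigr)^{\gamma(|\tau|)-1}\le2m(u)e^{(\gamma(v(u))-1)A(u)}\le\frac2{\ell^2(u)} .
\]
The right side is integrable with respect to $du/u$. This proves $B(\gamma)$.

\emph{Conditions $C0$--$C2$ of \cite{ermakov2026}.} This paragraph is needed only for case (i) of Section~3.3, where $\omega(u)=u^\lambda$ and $\gamma$ is constant. Besides a power bound on $\omega$, these conditions require, for some $\lambda'>0$, for fixed $\varepsilon$, and for $s$ near zero,
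\begin{gather*}
\E_\theta|\varphi_\theta|^{2+\lambda'}\le C,\qquad\E_\theta g^2=\tfrac14\tau^2I(\theta)+O(|\tau|^{2+\lambda'}),\\
\int f^s(x,\theta)f^{1-s}(x,\theta+\tau)1(|g|>\varepsilon)\,d\nu=O(|\tau|^{2+\lambda'}),
\end{gather*}
where $g=g(x,\theta,\theta+\tau)$. Take $\lambda'=\lambda/4$. The first relation holds because $\int m\,v^{-2-\lambda'}du/u<\infty$. The second follows from $C(\omega)$. For the third, note that $A\le C\ell$. So for small $|s|$ the integrand is at most $2me^{|s|A}\le2u^{2+\lambda/2}$. By \eqref{llr}, it vanishes unless $u\le C|\tau|\log^4(1/|\tau|)$.

\subsection{The lower bound}

The upper bound in \eqref{exact} is Theorem~\ref{thm:upper}. For the lower bound it suffices to show that
\begin{equation}\label{goal}
\liminf_{n\to\infty}a^{-1}\log p_n(\Omega)\ge-\beta(q)z^2/2,\qquad z\in\Omega\setminus\{0\}.
\end{equation}
The two signs of $z$ are treated in the same way, so let $z>0$. Fix $s\in(z/2,z)$, and put $\Delta=(z-s)^2/2$. Take $0<\eta<\min(2s-z,\,z/2,\,1-p)$ with $[z-2\eta,z+2\eta]\subset\Omega$. Put
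\[
h=s^2/2+(q-1)(\Delta+\eta),
\]
and fix an integer $K>2z$ with $c_0K^2>h+2$.

Write $w_n=w(u_n)$, and define
\[
Y_n=[zu_n,\ zu_n(1+1/w_n)],\qquad A_n=\inf_{y\in Y_n}A(y),\qquad v_n=u_n/w_n^5 .
\]
By \eqref{wlip}, uniformly in $y\in Y_n$ we have $w(y)=w_n+O(1)\sim w(v_n)$ and $\ell(y)\sim\ell(v_n)$. For large $n$ we also have $v(y)\ge v_n$, so that $\gamma(v(y))\le\gamma(v_n)$. Since $q(v_n)\to q$, the definition of $A$ gives
\begin{equation}\label{ratio}
\limsup_{n\to\infty}w_n/A_n\le q-1 .
\end{equation}
In particular, $A_n\to\infty$. Put $k=\lceil a(\Delta+\eta)/A_n\rceil$; then $k\le a$ for large $n$. We impose three requirements on the sample.

(a) \emph{Exactly $k$ observations are marks $(y,1)$ with $y\in Y_n$.} One observation is such a mark with probability $\pi_n\asymp u_n^2e^{-w_n}w_n^{-19}$. Hence (a) has probability
\[
\binom nk\pi_n^k(1-\pi_n)^{n-k}\ge\Bigl(\frac{n\pi_n}k\Bigr)^ke^{-2n\pi_n}\ge\exp\{-kw_n(1+o(1))-o(a)\}.
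\]
By \eqref{ratio} and the assumption $w_n=o(a)$, this is at least
\[
\exp\{-a(q-1)(\Delta+\eta)-o(a)\}.
\]

(b) \emph{The number of signs is $n(b+o(1))$, and all other marks together contribute $o(1)$ to $L$, uniformly on $[-K,K]$.} Given (a), the other $n-k$ observations are independent, and their density is at most $f(x,0)/(1-\pi_n)$. Since $\chi(r)\le C\min(1,|r|^3)$, \eqref{llr} shows that a mark changes $aL$ on $[-K,K]$ by at most $Cw^5(u)\min\{1,(u_n/u)^3\}$. The conditional expectation of the sum of these bounds is at most
\[
Cn\int_0^{u_*}u^2\omega(u)\min\Bigl\{1,\frac{u_n^3}{u^3}\Bigr\}\frac{du}u
=Ca\int_0^{u_*/u_n}\omega(u_nr)\min(r,r^{-2})\,dr=o(a),
\]
by dominated convergence. By Markov's inequality and the law of large numbers, (b) has conditional probability tending to one, for suitable nonrandom $o(1)$ terms.

(c) \emph{The quantity $\psi^*=\Sigma_n/(nu_nb^{1/2})$ satisfies $|\psi^*-s|\le a^{-1/2}$.} Given the positions and the values of all marks, the signs are independent and symmetric. By (b) and Stirling's formula, (c) has conditional probability $\exp\{-as^2/2+o(a)\}$.

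Thus (a)--(c) hold together with probability at least $e^{-ha-o(a)}$. By Lemma~\ref{lem:far} and the choice of $K$, this remains true if we also require \eqref{far}.

On this event, Taylor's formula shows that the signs contribute $t\psi^*-t^2/2+o(1)$ to $L(t)$. Let $y_1,\dots,y_k$ be the values in (a). Then, uniformly in $|t|\le K$,
\[
L(t)=\frac{s^2}2-\frac{(t-s)^2}2-W(t)+o(1),\qquad W(t)=\frac1a\sum_{i=1}^kV_{y_i}(u_nt).
\]
The function $W$ is nonnegative and vanishes for $t\ge z(1+1/w_n)$. For large $n$ it is at least $\Delta+\eta$ on $[\eta,z-\eta]$. Integration just to the right of $z(1+1/w_n)$ gives
\[
M\ge s^2/2-\Delta-o(1),
\]
and $s^2/2-\Delta>0$. For $t\in[-K,K]$ outside $[z-\eta,z+\eta]$,
\[
\frac{(t-s)^2}2+W(t)\ge\min\Bigl\{\frac{(s-\eta)^2}2,\ \Delta+\eta,\ \frac{(z+\eta-s)^2}2\Bigr\}>\Delta,
\]
because $s-\eta>z-s$. So $N_\delta\subset[z-\eta,z+\eta]$ for some fixed $\delta\in(0,1)$. Lemma~\ref{lem:loc} now gives $p_n(\Omega)\ge e^{-ha-o(a)}$.

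Finally, let $\eta\to0$ and note that
\[
\inf_{z/2<s<z}\bigl\{s^2+(q-1)(z-s)^2\bigr\}=\beta(q)z^2 .
\]
The infimum is attained at $s=(1-1/q)z$ if $q>2$, and it is approached as $s\downarrow z/2$ if $q\le2$. This proves \eqref{goal}.\qed

\section{Proofs of Theorems \ref{thm:zone} and \ref{thm:multi}}

\subsection{Proof of Theorem \ref{thm:zone}}

We show that in this zone the observations with large likelihood ratios can be discarded. Fix $K$, and put $\zeta_t=\partial_tf_t^{1/2}=\xi_tf_t^{1/2}/2$. Apply $C(\omega)$ to the step from $\theta_0$ to $\theta_t$ and to the reverse step, and add the two remainders. This gives
\begin{equation}\label{zeta}
\int(\zeta_t-\zeta_0)^2d\nu\le Cu_n^2\omega(u_n),\qquad|t|\le K .
\end{equation}
Define
\[
S_n=\Bigl\{x:\int_{-K}^K|\zeta_t-\zeta_0|\,dt>\tfrac14f_0^{1/2}\Bigr\}\cup\bigl\{x:K|\xi_0|>\tfrac12\bigr\}.
\]
By \eqref{zeta} and \eqref{scoretail}, $P(X_1\in S_n)\le Cu_n^2\omega(u_n)$. Let $E_n$ be the event that no observation lies in $S_n$. Then $P(\overline E_n)\le Cae^{-w(u_n)}$, and so $a^{-1}\log P(\overline E_n)\to-\infty$.

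Outside $S_n$ we have $|g_t|\le1/2$ for all $|t|\le K$. Since $\varphi_{\theta_0}$ is square integrable, $\int_{S_n}(f_0+\zeta_0^2)\,d\nu=o(u_n^2)$. By \eqref{dqm} and \eqref{zeta}, it follows that $\int_{S_n}(1+\xi_t^2)f_t\,d\nu=o(u_n^2)$ uniformly in $|t|\le K$.

Now let $\sigma\ge1$ be arbitrary. In the proof of Lemma~\ref{lem:mgf} replace $F$ by $F1(\overline S_n)$, $G$ by $S_n$, and $B$ by $B\cup S_n$. The preceding estimates give \eqref{FG} and \eqref{lind}, and \eqref{taylor} is unchanged. So \eqref{mgf} holds for $U1(E_n)$. Consequently \eqref{H} holds with the factor $1(E_n)$ inserted, and Lemma~\ref{lem:main} holds for every $\sigma$ with $D_n\cap E_n$ in place of $D_n$. Lemmas~\ref{lem:far} and~\ref{lem:loc} do not use $B(\gamma)$. The argument for $q=\infty$ at the end of Section~4 now gives \eqref{mdp}.\qed

\subsection{Proof of Theorem \ref{thm:multi}}

For $q=1$ the upper bound is trivial. Let $1<\sigma<q$, and use the notation of Section~4 with vectors $t,s,v,\psi$. Lemma~\ref{lem:tail} applies along the line through $\theta$ and $\theta'$, with the directional score. It gives \eqref{FG} without the factor $1+|\xi_t|$. This is all that the proof of the first relation in \eqref{mgf} needs, so $\E U=\exp\{a|v|^2/2+o(a)\}$.

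Define $M$ and $\rho_-$ by integrals over the ball $|t|\le K$, and now put
\[
e^{a\rho_+}=1+\int_{|t|\le K}e^{\sigma aR(t)}\,dt,\qquad H=|\psi|^2/2+\rho_++\rho_- .
\]
Then \eqref{H} follows as before. So does \eqref{three}, with a ball of radius $1/a$ in place of $\mathcal J$.

Fix $0<r'<r$ and a small $\delta$, put $h=(1-1/\sigma)r'^2/2-2\sigma\delta$, and take $K$ large. The event $\{|\psi|\le K,\ H\le h\}$ fails with probability at most $e^{-ha+o(a)}$. On this event $\rho_-\le h$, so \eqref{three} gives $M\ge-h/(\sigma-1)-o(1)$. We claim that on it also
\begin{equation}\label{shell}
\int_{r'\le|t|\le K}Z(t)\,dt\le e^{a(M-\delta)}
\end{equation}
for large n. Indeed, put $\Delta_1=\min_{|y|\ge r'}|y-\psi|^2/2$. By H\"older's inequality, the left side of \eqref{shell} is at most $C\exp\{a(\Delta_0-\Delta_1+\rho_+/\sigma)\}$. If \eqref{shell} fails, then \eqref{four} holds up to $o(1)$. Then \eqref{branch1} gives $H>h$, a contradiction.

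It remains to treat $|t|>K$. We use the discretization argument of \cite[Ch.~1, Lemma 5.2]{ik}. By $A0$ and \eqref{dqm},
\[
\E Z^{1/2}(t)\le e^{-ca|t|^2},\qquad\E|Z(t)-Z(s)|\le Ca^{1/2}|t-s| .
\]
Divide $\Gamma_j=\{t\in T_n:j\le|t|<j+1\}$ into at most $C(j/\epsilon)^d$ sets of diameter at most $\epsilon=e^{-caj^2/(2d)}$. On each set compare $Z$ with its value at one point. This gives, for some $c_1>0$,
\[
\E\Bigl(\int_{\Gamma_j}Z\,dt\Bigr)^{1/2}\le C(j/\epsilon)^de^{-caj^2}+C(j^da^{1/2}\epsilon)^{1/2}\le Ce^{-c_1aj^2}.
\]
By Markov's inequality, outside an event of probability at most $Ce^{-c_1aK^2/2}$ we have $\int_{\Gamma_j}Z\,dt\le e^{-c_1aj^2}$ for all $j\ge K$. Choose $K$ with $c_1K^2>2h+h/(\sigma-1)+2$. Then, with probability at least $1-e^{-ha+o(a)}$, the posterior integral of $1+|t|$ over $|t|\ge r'$ is $O(e^{-\delta a})$. In that case neither of the events defining $p_n(r)$ occurs. Letting $\delta\to0$, $r'\to r$ and $\sigma\to q$ proves the upper bound.

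For the lower bound, modify the experiment of Section~5. Let $\Theta$ be a small cube centered at zero, and let the densities of the marks depend only on the first coordinate $\theta^{(1)}$. Replace the two signs by $d$ pairs of signs, the $i$-th pair having probabilities $(b/d\pm(b/d)^{1/2}\theta^{(i)})/2$. The verification in Section~5.2 is unchanged, and $I$ is the identity matrix.

The likelihood factorizes over the coordinates. Under the uniform prior, the posterior law of $\theta^{(1)}$ is therefore that of the scalar experiment with $b/d$ in place of $b$ and an additional uninformative outcome. Section~5.3 applies to this experiment without change. Taking $\Omega=(r,\infty)$ and $l(x)=x^2$ there completes the proof.\qed

\end{document}
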